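# A Short Proof of Minimax Optimality in Sparse Tensor Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

Min and Mai identified the minimax rates for estimation and prediction in sparse tensor discriminant analysis, and showed that a lasso-type estimator attains them. We give a short, self-contained proof of the upper and lower bounds. The tensor structure enters through one inequality for a fixed direction, which holds because at most one mode can be larger than the product of the others. The lasso analysis needs no cone of approximately sparse vectors. The lower bound follows from an exact formula for the best classifier shared by two models, with no packing lemma or Fano's inequality. Some of the original statements need small amendments, and we show that they fail without them.

*Keywords:* Discriminant analysis; lasso; minimax lower bound; tensor normal distribution

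## 1. Introduction

Images, multichannel signals and repeated genomic measurements are naturally stored as tensors, often with far more entries than there are observations. Tensor discriminant analysis (TDA) classifies such data under a Gaussian model with a Kronecker covariance. The high-dimensional TDA (HD-TDA) estimator of Pan, Mai and Zhang (2019) fits this model when only $s$ of the $p$ entries affect the Bayes rule.

The optimal rates for this problem are known. With $n$ observations, they are $\sqrt{s\log p/n}$ for the discriminant coefficients and $s\log p/n$ for the excess misclassification risk. Cai and Zhang (2019) obtained them for vectors, and Min and Mai (n.d.), henceforth MM, for tensors of any order. Related results cover penalized optimal scoring (Gaynanova, 2018), latent factor models (Bing and Wegkamp, 2022) and low-rank discriminant tensors (Chen, Han and Li, 2024).

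However, the existing arguments have several layers. MM control restricted eigenvalues of the covariance estimates over approximately sparse vectors. Even for vectors, Cai and Zhang work uniformly over a cone and then expand the risk term by term. For the lower bound, they pass from the excess risk to a disagreement probability. They then combine an approximate triangle inequality of Azizyan, Singh and Wasserman (2013) with a packing and Fano's inequality.

We replace these layers with four observations.

1. Every mode but the largest is estimated accurately in operator norm. Hence, in a fixed direction, the Kronecker estimator concentrates like an ordinary sample covariance.
2. The true coefficient has bounded length, so the lasso error has $\ell_1$ norm $O(\sqrt s)$. This crude bound replaces the cone and also controls the intercept.
3. The risk is smooth and is minimized by the Bayes rule. Its first-order term therefore vanishes without being computed.
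4. For two symmetric models of equal signal strength, the sum of the two risks is minimized, over all classifiers, by the bisecting hyperplane.

Beyond elementary probability, we use only a weighted chi-square tail bound and the standard net of the sphere.

We prove Theorems 3.1–3.3 of MM with their rates and their $1-O(1/p)$ probabilities. Three amendments are needed, because the literal statements are false without them:

- The Kronecker estimator must have the correct overall scale.
- The lower bounds require $s\log p/n$ to be bounded and $s\ge2$, with $s\ge3$ for the probability $1-O(1/p)$.
- The multiclass prediction bound requires separation between all pairs of classes.

Section 2 describes the model and the estimator. Section 3 states the results and credits the ideas we borrow, and Section 4 is a discussion. The supplementary material, included below, contains the complete proofs (Sections A and B) and the counterexamples (Section C).

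## 2. Background

### 2.1. Notation

Let $p=\prod_{m=1}^Mp_m\ge2$ and $p_{-m}=p/p_m$, so that $\log p=\sum_m\log p_m$. Put
$$\varepsilon=\sqrt{\log p/n}.$$
We identify a tensor $X\in\mathbb R^{p_1\times\cdots\times p_M}$ with a vector in $\mathbb R^p$, in lexicographic order. Its mode-$m$ unfolding is the $p_m\times p_{-m}$ matrix $X_{(m)}$.

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_j$, and $\preceq$ is the positive semidefinite order. For a matrix $H$ with rows $H_j$, let $\|H\|_{2,1}=\sum_j\|H_j\|$. The standard normal density and distribution function are $\phi$ and $\Phi$.

We write $a\lesssim b$ if $a$ is at most a constant times $b$. Constants may depend on $M$, on the number of classes $K$, and on the constants in the hypotheses. They never depend on $n$, $s$, the $p_m$ or the parameter.

### 2.2. The Model and the Sparsity Assumption

We observe $n$ independent copies $(Y^i,X^i)$ of a pair $(Y,X)$ with
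$$\mathrm P(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad \Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_M,$$
for $k=1,\dots,K$. Let $\theta$ collect these parameters, and put $\beta_k=\Sigma^{-1}(\mu_k-\mu_1)$. The log posterior odds of class $k$ against class 1 are
$$D_k(z)=\log(\pi_k/\pi_1)+\beta_k^\top\{z-(\mu_k+\mu_1)/2\}.\tag{2.1}$$
The Bayes rule chooses the class with the largest $D_k$.

Let $B=(\beta_2,\dots,\beta_K)\in\mathbb R^{p\times(K-1)}$, and let $\mathcal D$ index its nonzero rows. The sparsity assumption is $|\mathcal D|\le s$. The separation between two classes is $\Delta_{kl}=\|\Sigma^{-1/2}(\mu_k-\mu_l)\|$.

### 2.3. The HD-TDA Estimator

Let $\hat\pi_k$ and $\hat\mu_k$ be the class proportions and class means. Define
$$S_m=\frac1{(n-K)p_{-m}}\sum_{i=1}^n(X^i-\hat\mu_{Y^i})_{(m)}(X^i-\hat\mu_{Y^i})_{(m)}^\top,\qquad S=S_1\otimes\cdots\otimes S_M.$$
Given labels in which every class appears, the mean of $S_m$ is $\bar S_m=\Sigma_m\prod_{l\ne m}(\operatorname{tr}\Sigma_l/p_l)$. Therefore
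$$\bar S_1\otimes\cdots\otimes\bar S_M=\rho\Sigma,\qquad\text{where }\rho=\tau^{M-1},\quad\tau=\operatorname{tr}\Sigma/p.\tag{2.2}$$
The statistic $\hat\tau=\operatorname{tr}S_m/p_m$ does not depend on $m$ and has mean $\tau$. We set
$$\hat\Sigma=\hat\tau^{\,1-M}S.$$
This is the partial trace estimator of Linton and Tang (2022); see also McCormack and Hoff (2023).

The HD-TDA estimator $\hat B=(\hat\beta_2,\dots,\hat\beta_K)$ minimizes
$$F(b_2,\dots,b_K)=\sum_{k=2}^K\{b_k^\top\hat\Sigma b_k-2b_k^\top(\hat\mu_k-\hat\mu_1)\}+\lambda\|(b_2,\dots,b_K)\|_{2,1}.\tag{2.3}$$
Substituting the estimates in (2.1) gives scores $\hat D_k$, with $\hat D_1=0$. The classifier $\hat C$ chooses the largest score, breaking ties toward the smaller index.

MM write (2.3) with $S$ in place of $\hat\Sigma$ and treat each $S_m$ as unbiased for $\Sigma_m$, which forces $\rho=1$. Our proofs apply verbatim to that version whenever $\rho=1$. For fixed $\rho\ne1$ it is inconsistent (Section C.1).

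## 3. Main Results

### 3.1. Binary Classification

#### 3.1.1. Parameter Space and Excess Risk

Let $K=2$. Fix constants $c\in(0,1/2]$, $C_\lambda\ge1$ and $C>0$. As in MM, the parameter space $\mathcal G$ consists of all $\theta$ such that
$$\pi_k\ge c,\qquad C_\lambda^{-1}I\preceq\Sigma_m\preceq C_\lambda I,\qquad|\mathcal D|\le s,\qquad C\le\Delta_{12}\le3C.$$
Let $R_\theta(\hat C)$ be the probability, given the sample, that $\hat C$ misclassifies a new observation. Let $R_{\rm opt}(\theta)$ be the Bayes risk.

#### 3.1.2. Upper Bound

**Theorem 3.1.** *There are constants $c_0,C_0>0$ with the following property. Suppose that $\log p\le c_0n$ and that $\lambda=C_2\sqrt{\log p/n}$ for a constant $C_2\ge C_0$. Then, uniformly over $\theta\in\mathcal G$, with probability $1-O(1/p)$ the criterion (2.3) has a minimizer, and every minimizer satisfies*

(i) *(Estimation error)* $\ \|\hat B-B\|_F\lesssim\sqrt{s\log p/n}$;

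(ii) *(Prediction error)* $\ R_\theta(\hat C)-R_{\rm opt}(\theta)\lesssim s\log p/n$.

**Remark 1.** MM assume that $\sqrt{s\log p/n}\le C_1$ for some constant $C_1$. This implies our hypothesis when $C_1\le\sqrt{c_0}$, and for arbitrary $C_1$ once $s\ge C_1^2/c_0$. We do not restrict $s$. The constant $c_0$ cannot be arbitrarily large, since with probability at least $2^{-n}$ a class is empty and the estimator is undefined.

**Remark 2.** Several ingredients are borrowed.

- The effective sample size $np_{-m}$ of mode $m$ is familiar in tensor covariance estimation (e.g., Lyu et al., 2020).
- Lemma A.2(b) has the form of the bound of Raskutti, Wainwright and Yu (2010). We prove it by Maurey's sampling argument, as in the transfer principle of Oliveira (2013, Lemma 5.1). The sampled vector takes finitely many values, so a union bound suffices and sparse eigenvalues are not needed.
- We start from the usual basic inequality for the lasso (Bickel, Ritov and Tsybakov, 2009). An $\ell_1$ radius of order $\sqrt s$ is imposed as a constraint by Loh and Wainwright (2012), whereas here it is automatic.
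- The quadratic behavior of the excess risk appears in Girard (2009) and Cai and Zhang (2019).

Our comparison with MM rests on the account of their proof in their Remarks 1 and 3. We have not seen their supplement.

#### 3.1.3. Lower Bound

**Theorem 3.2.** *Let $2\le s<p$ and $\omega=\min\{1,\,s\log(p/s)/n\}$. The infima below range over all estimators and all classifiers.*

(i) *(Estimation error)* $\ \inf_{\tilde B}\sup_{\theta\in\mathcal G}\mathrm E\|\tilde B-B\|_F\gtrsim\sqrt\omega$.

(ii) *(Prediction error) For a constant $c_*>0$,*
$$\inf_{\tilde C}\sup_{\theta\in\mathcal G}\mathrm P\{R_\theta(\tilde C)-R_{\rm opt}(\theta)\ge c_*\omega\}\ge\begin{cases}1-3/p,&s\ge3,\\1-p^{-1/2},&s=2.\end{cases}$$

MM assume $\log(p/s)\asymp\log p$ for their lower bound and $s\log p\lesssim n$ for their upper bound. Under these conditions $\omega\asymp s\log p/n$, so Theorems 3.1 and 3.2 show that HD-TDA is minimax optimal. The truncation at 1 is necessary, because the zero estimator has bounded error and every risk is at most 1. Section C.2 shows that the restrictions on $s$ are necessary too.

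**Remark 3.** Hypotheses with one large coordinate and many small ones are standard (e.g., Birnbaum et al., 2013). Counting neighbors instead of extracting a packing follows Duchi and Wainwright (2013). Replacing Fano's inequality by a moment of the likelihood ratio follows Venkataramanan and Johnson (2018). Adding the risks under two models goes back to Le Cam, but we know of no earlier use of the exact minimum in Lemma B.1 for this problem.

### 3.2. Classification with Any Number of Classes

Define $\mathcal G_K$ like $\mathcal G$, but with $\pi_k\ge c/K$ for all $k$ and $C\le\Delta_{1k}\le3C$ for $k\ge2$. MM measure prediction by the strong misclassification rate
$$\bar R_\theta(\hat C)=\sum_k\sum_{l\ne k}\pi_k\,\mathrm P_k(\hat D_k<\hat D_l),$$
where $\mathrm P_k$ is the law of a new observation from class $k$. The benchmark $\bar R_{\rm opt}(\theta)$ is the same expression with the true scores.

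**Theorem 3.3.** *Under the conditions on $n$, $p$ and $\lambda$ in Theorem 3.1, the following hold with probability $1-O(1/p)$, uniformly over $\theta\in\mathcal G_K$.*

(i) *(Estimation error) A minimizer exists, and every minimizer satisfies $\|\hat B-B\|_F\lesssim\sqrt{s\log p/n}$.*

(ii) *(Prediction error) If $\min_{k\ne l}\Delta_{kl}\ge C'$ for a constant $C'>0$, then $\bar R_\theta(\hat C)-\bar R_{\rm opt}(\theta)\lesssim s\log p/n$.*

The separation condition is automatic when $K=2$. MM do not state it, but it cannot be omitted in general (Section C.3).

## 4. Discussion

The upper bounds use only two properties of $\hat\Sigma$: it is positive semidefinite, and it satisfies Lemma A.1. They therefore hold for any covariance estimator with these properties. The lower bound uses identity covariances, so the rates would be the same if $\Sigma$ were known.

We have treated $M$, $K$ and the signal strength as fixed. Finding the sharp dependence on them would require a finer argument.

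## Supplementary Material

### A. Proof of Theorems 3.1 and 3.3

Since $\mathcal G\subset\mathcal G_2$, we work in $\mathcal G_K$. With $\kappa=C_\lambda^M$,
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad\|\beta_k\|\le3C\sqrt\kappa,\qquad\|\mu_k-\mu_1\|\le3C\sqrt\kappa.\tag{A.1}$$
We take $c_0$ sufficiently small, so that $\varepsilon$ is small and $n\ge2K$. We use two standard facts.

**(F1)** Let $Q=\sum_ia_ig_i^2$, where the $g_i$ are independent $N(0,1)$ variables and $0\le a_i\le\nu^{-1}\sum_ja_j$. For $0<t\le1$,
$$\mathrm P(|Q-\mathrm EQ|>t\,\mathrm EQ)\le2e^{-\nu t^2/8}.$$
This is Lemma 1 of Laurent and Massart (2000) with $x=\nu t^2/8$.

**(F2)** There is a set of at most $9^d$ unit vectors $v\in\mathbb R^d$ such that $\|A\|_{\rm op}\le2\max_v|v^\top Av|$ for every symmetric $d\times d$ matrix $A$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

#### A.1. Concentration

**Lemma A.1.** *Condition on labels in which every class appears. There is a constant $c_1>0$ such that, for every $u\in\mathbb R^p$ and $0<t\le1$,*
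$$\mathrm P\{|u^\top(\hat\Sigma-\Sigma)u|>t\,u^\top\Sigma u\}\le18Me^{-c_1nt^2}.$$
*The same holds with $S/\rho$ in place of $\hat\Sigma$.*

*Proof.* Let $N=n-K$, $\xi=t/(8M)$ and $\Sigma_{-m}=\bigotimes_{l\ne m}\Sigma_l$. The pooled within-class scatter matrix is Wishart with $N$ degrees of freedom. Hence $Np_{-m}S_m$ is distributed as
$$\sum_{i=1}^N\Sigma_m^{1/2}G_i\Sigma_{-m}G_i^\top\Sigma_m^{1/2},$$
where the $G_i$ are independent standard Gaussian matrices.

For fixed $A\succeq0$, rotation invariance shows that $Np_{-m}\operatorname{tr}(AS_m)$ is distributed as $\sum_{i,j,l}\alpha_j\zeta_lg_{ijl}^2$. Here the $\alpha_j\ge0$ are the eigenvalues of $\Sigma_m^{1/2}A\Sigma_m^{1/2}$, and the $\zeta_l\in[\kappa^{-1},\kappa]$ are those of $\Sigma_{-m}$. Thus (F1) applies with $\nu=Np_{-m}/\kappa^2$. For a suitable $c_1$, it gives
$$\mathrm P\{|\operatorname{tr}(AS_m)-\operatorname{tr}(A\bar S_m)|>\tfrac\xi2\operatorname{tr}(A\bar S_m)\}\le2e^{-c_1np_{-m}t^2}.\tag{A.2}$$

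Number the modes so that $p_1$ is the largest. Then $p_{-m}\ge p_m$ for every $m\ge2$. For such $m$, apply (A.2) to $A=\bar S_m^{-1/2}vv^\top\bar S_m^{-1/2}$ for each $v$ in (F2). It follows that
$$(1-\xi)\bar S_m\preceq S_m\preceq(1+\xi)\bar S_m,\tag{A.3}$$
except with probability at most $\min\{1,\,2(9e^{-c_1nt^2})^{p_m}\}\le18e^{-c_1nt^2}$.

A Kronecker product of positive semidefinite matrices is monotone in each factor. So (A.3) places $u^\top Su$ between $(1-\xi)^{M-1}$ and $(1+\xi)^{M-1}$ times
$$u^\top(S_1\otimes\bar S_2\otimes\cdots\otimes\bar S_M)u=\operatorname{tr}(A_uS_1),\qquad A_u=u_{(1)}(\bar S_2\otimes\cdots\otimes\bar S_M)u_{(1)}^\top.$$
The matrix $A_u\succeq0$ is nonrandom, and $\operatorname{tr}(A_u\bar S_1)=\rho\,u^\top\Sigma u$ by (2.2).

Now apply (A.2) twice with $m=1$: once to $A_u$, and once to $I$ to control $\hat\tau/\tau$. Outside all these exceptional events, both $u^\top Su/\rho$ and $u^\top\hat\Sigma u$ lie between $(1-\xi)^{2M}$ and $(1-\xi)^{-2M}$ times $u^\top\Sigma u$. Since $(1-\xi)^{2M}\ge1-t/4$, the lemma follows. ∎

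The tensor structure is not used again.

**Lemma A.2.** *With probability $1-O(1/p)$,*

(a) *$|\log(\hat\pi_k/\pi_k)|+\|\hat\mu_k-\mu_k\|_\infty+\|(\hat\Sigma-\Sigma)\beta_k\|_\infty\lesssim\varepsilon$ for every $k$;*

(b) *$\|h\|^2\lesssim h^\top\hat\Sigma h+\varepsilon^2\|h\|_1^2$ for every $h\in\mathbb R^p$.*

*Proof.* (a) By Hoeffding's inequality, $\max_k|\hat\pi_k-\pi_k|\le\varepsilon$ except with probability $2K/p^2$. Condition on such labels. The first term is then $O(\varepsilon)$, and every class has $\gtrsim n$ observations. Each coordinate of $\hat\mu_k-\mu_k$ is centered Gaussian with variance $O(1/n)$, so a union bound handles the second term.

For the third term, write $T=\hat\Sigma-\Sigma$ and
$$4e_j^\top T\beta_k=(e_j+\beta_k)^\top T(e_j+\beta_k)-(e_j-\beta_k)^\top T(e_j-\beta_k).$$
There are at most $2pK$ vectors $e_j\pm\beta_k$, all of bounded length. Apply Lemma A.1 to each with $t=\varepsilon\sqrt{2/c_1}$.

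(b) Let $r=\lfloor c_1/(16\varepsilon^2)\rfloor$, which is at least 2 for small $c_0$. Let $V$ be the set of sums of $r$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed. Then $|V|\le(2p)^r\le e^{c_1n/8}$.

Put $A=\hat\Sigma-\Sigma/2$. Lemma A.1 with $t=1/2$ gives
$$0\le v^\top Av\le v^\top\Sigma v\qquad\text{for all }v\in V,$$
except with probability $O(e^{-c_1n/8})=O(1/p)$. Taking $v=re_j$ shows that $A_{jj}\le\kappa$.

Fix a sample for which this holds. By homogeneity, assume $\|h\|_1=1$. Let $v\in V$ be the sum of $r$ independent vectors, each equal to $\operatorname{sign}(h_j)e_j$ with probability $|h_j|$. Each summand has mean $h$, so
$$0\le\mathrm E_v(v^\top Av)=r(r-1)h^\top Ah+r\sum_j|h_j|A_{jj}\le r(r-1)h^\top Ah+r\kappa.$$
Hence $h^\top\Sigma h/2\le h^\top\hat\Sigma h+\kappa/(r-1)$. Since $1/(r-1)\lesssim\varepsilon^2$, this proves (b). ∎

The rest of the proof is deterministic and takes place on the event of Lemma A.2.

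#### A.2. Estimation Error

Let $W$ have columns $\hat\mu_k-\hat\mu_1-\hat\Sigma\beta_k$ for $k\ge2$. Since $\Sigma\beta_k=\mu_k-\mu_1$, Lemma A.2(a) gives $\max_j\|W_j\|\le\lambda/4$ once $C_0$ is large enough.

Suppose that $F(B+H)\le F(B)$. Expanding $F$ yields
$$\operatorname{tr}(H^\top\hat\Sigma H)\le\tfrac\lambda2\|H\|_{2,1}+\lambda\sum_j(\|B_j\|-\|B_j+H_j\|).$$
By the triangle inequality, the $j$th summand is at most $2\min(\|B_j\|,\|H_j\|)-\|H_j\|$. The minimum vanishes outside $\mathcal D$, so the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(H^\top\hat\Sigma H)+\tfrac\lambda2\|H\|_{2,1}\le2\lambda\sqrt s\,\min(\|B\|_F,\|H\|_F).\tag{A.4}$$

The first entry of the minimum gives $\|H\|_{2,1}\le4\sqrt s\|B\|_F\lesssim\sqrt s$. In particular, the sublevel set $\{F\le F(B)\}$ is compact, so a minimizer exists. Every minimizer satisfies
$$\|\hat\beta_k\|_1\le\|B\|_{2,1}+\|\hat B-B\|_{2,1}\lesssim\sqrt s.\tag{A.5}$$

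Now apply Lemma A.2(b) to the columns of $H=\hat B-B$, and use the second entry of the minimum in (A.4):
$$\|H\|_F^2\lesssim\operatorname{tr}(H^\top\hat\Sigma H)+\varepsilon^2\|H\|_{2,1}^2\lesssim\varepsilon\sqrt s\,\|H\|_F+\varepsilon^2s.$$
Thus $\|H\|_F\lesssim\varepsilon\sqrt s$. This proves part (i) of both theorems. ∎

#### A.3. Prediction Error

For an affine function $f(z)=a+b^\top z$, put $\sigma(f)=\|\Sigma^{1/2}b\|$ and
$$R_{kl}(f)=\pi_k\mathrm P_k(f>0)+\pi_l\mathrm P_l(f\le0).$$

**Lemma A.3.** *Let $f=D_l-D_k$, and suppose that $\Delta_{kl}\gtrsim1$. If $g$ is affine and $\max\{|g(\mu_k)|,|g(\mu_l)|,\sigma(g)\}\le\eta$, then $R_{kl}(f+g)-R_{kl}(f)\lesssim\eta^2$.*

*Proof.* We have $\sigma(f)=\Delta_{kl}\le6C$. The values $f(\mu_k)$ and $f(\mu_l)$ equal $\log(\pi_l/\pi_k)\mp\Delta_{kl}^2/2$, so they are bounded. Since $R_{kl}\le1$, we may assume $\eta\le\Delta_{kl}/2$.

For $|t|\le1$ we then have $\sigma_t:=\sigma(f+tg)\ge\Delta_{kl}/2$, and
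$$\psi(t):=R_{kl}(f+tg)=\pi_k\Phi\Big(\frac{(f+tg)(\mu_k)}{\sigma_t}\Big)+\pi_l\Phi\Big(-\frac{(f+tg)(\mu_l)}{\sigma_t}\Big).$$
Because $\sigma_t$ is a Euclidean norm along a line, $|\sigma_t'|\le\eta$ and $|\sigma_t''|\le\eta^2/\sigma_t$. Both arguments of $\Phi$ therefore have first derivative $O(\eta)$ and second derivative $O(\eta^2)$. As $\Phi'$ and $\Phi''$ are bounded, $|\psi''|\lesssim\eta^2$.

Finally, $f$ is the log posterior odds of $l$ against $k$, so it minimizes $R_{kl}$. Hence $\psi'(0)=0$, and Taylor's theorem gives $\psi(1)-\psi(0)\lesssim\eta^2$. ∎

Let $g_k=\hat D_k-D_k$, so that $g_1=0$. Part (i) gives $\sigma(g_k)\lesssim\varepsilon\sqrt s$. For $k\ge2$ and any $l$,
$$g_k(\mu_l)=\log\frac{\hat\pi_k\pi_1}{\pi_k\hat\pi_1}+(\hat\beta_k-\beta_k)^\top\Big(\mu_l-\frac{\mu_k+\mu_1}2\Big)-\frac12\hat\beta_k^\top(\hat\mu_k-\mu_k+\hat\mu_1-\mu_1).\tag{A.6}$$
Each term is $O(\varepsilon\sqrt s)$. This follows from Lemma A.2(a) for the first, from part (i) and (A.1) for the second, and from (A.5) and Lemma A.2(a) for the third.

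Lemma A.3 with $g=g_l-g_k$ now gives
$$R_{kl}(\hat D_l-\hat D_k)-R_{kl}(D_l-D_k)\lesssim s\varepsilon^2.$$
For $K=2$, this is Theorem 3.1(ii). Summing over $k<l$ proves Theorem 3.3(ii), because
$$\bar R_\theta(\hat C)\le\sum_{k<l}R_{kl}(\hat D_l-\hat D_k),\qquad\bar R_{\rm opt}(\theta)=\sum_{k<l}R_{kl}(D_l-D_k).\qquad∎$$

### B. Proof of Theorem 3.2

For $\beta\in\mathbb R^p$, consider the model with $\pi_1=\pi_2=1/2$, $\Sigma_m=I$ and $\mu_2=-\mu_1=\beta/2$. Here $B=\beta$ and $\Delta_{12}=\|\beta\|$, and the Bayes risk is $\Phi(-\|\beta\|/2)$. Write $\mathrm P_\beta$ for the law of the sample and $\mathcal E_\beta$ for the excess risk of a given classifier.

**Lemma B.1.** *If $\|\beta\|=\|\beta'\|=\Delta$ and $\beta+\beta'\ne0$, then every classifier satisfies*
$$\mathcal E_\beta+\mathcal E_{\beta'}\ge\frac{\phi(\Delta/2)}{8\Delta}\|\beta-\beta'\|^2.$$

*Proof.* Let $\phi_p$ be the $N(0,I_p)$ density. A classifier that chooses class 2 on the set $T$ has risk
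$$\frac12-e^{-\Delta^2/8}\int_T\sinh(\beta^\top z/2)\,\phi_p(z)\,dz$$
under $\beta$, and likewise under $\beta'$. Since $\sinh x+\sinh y$ has the sign of $x+y$, the sum of the two risks is smallest for $T=\{z:(\beta+\beta')^\top z>0\}$.

This halfspace has risk $\Phi(-w/2)$ in both models, where $w=\|\beta+\beta'\|/2\le\Delta$. Therefore
$$\mathcal E_\beta+\mathcal E_{\beta'}\ge2\{\Phi(\Delta/2)-\Phi(w/2)\}\ge\phi(\Delta/2)(\Delta-w)\ge\phi(\Delta/2)\frac{\Delta^2-w^2}{2\Delta}.$$
The parallelogram law gives $\Delta^2-w^2=\|\beta-\beta'\|^2/4$. ∎

*The hypotheses.* Put
$$d=s-1,\qquad q=2\lfloor(p-1)/d\rfloor,\qquad a^2=\min\Big\{\frac{C^2}d,\frac{\log q}{4n}\Big\}.$$
Then $q\ge\max(2,p/d)$, and so $a^2d\gtrsim\omega$. Choose $d$ disjoint blocks of $q/2$ coordinates from $\{2,\dots,p\}$. Consider the $q^d$ vectors
$$\beta=Ce_1+a(v_1+\cdots+v_d),$$
where $v_i$ is one of the $q$ signed coordinate vectors of block $i$. They are $s$-sparse and have a common length in $[C,\sqrt2C]$, so their models belong to $\mathcal G$. If $\beta$ and $\beta'$ differ in $\delta(\beta,\beta')$ blocks, then $\|\beta-\beta'\|^2\ge2a^2\delta(\beta,\beta')$.

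Fix an estimator or a classifier, and let $L_\beta$ be its squared error or its excess risk, respectively. By the triangle inequality in the first case and Lemma B.1 in the second, there is a constant $\gamma>0$ such that, for every sample,
$$L_\beta+L_{\beta'}\ge2\gamma a^2\delta(\beta,\beta').$$
Define the success event $\mathcal A_\beta=\{L_\beta<\gamma a^2d/40\}$.

*Few successes occur together.* If $\mathcal A_\beta$ and $\mathcal A_{\beta'}$ both occur, then $\delta(\beta,\beta')<d/40$. For fixed $\beta$, the number of such $\beta'$ is at most
$$\sum_{\beta'}q^{4\{d/40-\delta(\beta,\beta')\}}=q^{d/10}\Big(1+\frac{q-1}{q^4}\Big)^d\le q^{d/5},$$
since $1+(q-1)/q^4\le17/16\le2^{1/10}$. So no sample belongs to more than $q^{d/5}$ of the $q^d$ events. Writing $\mathrm P_0=\mathrm P_{Ce_1}$, we conclude that some $\beta$ has $\mathrm P_0(\mathcal A_\beta)\le q^{-4d/5}$.

*Change of measure.* The labels have the same law under $\mathrm P_0$ and $\mathrm P_\beta$. Given the labels, both laws are Gaussian with identity covariance, and their means are at squared distance $nda^2/4$. The likelihood ratio $\Lambda=d\mathrm P_\beta/d\mathrm P_0$ therefore satisfies $\mathrm E_0\Lambda^4=e^{3nda^2/2}\le q^{3d/8}$. By Hölder's inequality,
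$$\mathrm P_\beta(\mathcal A_\beta)\le(\mathrm E_0\Lambda^4)^{1/4}\,\mathrm P_0(\mathcal A_\beta)^{3/4}\le q^{3d/32-3d/5}\le q^{-d/2}.$$

Thus $L_\beta\gtrsim\omega$ with probability at least $1-q^{-d/2}\ge1-2^{-1/2}$, which proves (i). If $s\ge3$, then $d\ge2$ and
$$pq^{-d/2}\le dq^{1-d/2}\le d\,2^{1-d/2}\le3.$$
If $s=2$, then $q^{-d/2}\le p^{-1/2}$. This proves (ii). ∎

### C. Why the Amendments Are Needed

Nothing in this section is used in the proofs above.

#### C.1. The Scale of the Covariance Estimator

Let $\hat B^S$ minimize (2.3) with $S$ in place of $\hat\Sigma$. A change of variables shows that $\rho\hat B^S$ minimizes (2.3) with $S/\rho$ in place of $\hat\Sigma$ and the same $\lambda$. Lemma A.1 covers $S/\rho$, so Section A gives
$$\|\rho\hat B^S-B\|_F\lesssim\varepsilon\sqrt s$$
with probability $1-O(1/p)$.

When $\rho=1$, all the upper bounds therefore hold for the estimator exactly as MM write it. Otherwise it estimates $B/\rho$ rather than $B$. For example, $M=2$, $\Sigma_1=C_\lambda I$ and $\Sigma_2=I$ give $\rho=C_\lambda$.

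#### C.2. Sparsity One and Two

Let $K=2$, $s\le2$, $n=p^3$ and $p\to\infty$. All bounds below are uniform over $\mathcal G$. Write $\beta=\beta_2$, $w=\hat\mu_2-\hat\mu_1-\hat\Sigma\beta$ and $\tilde\beta=\hat\Sigma^{-1}(\hat\mu_2-\hat\mu_1)$, with $\tilde\beta=0$ if this is undefined.

Lemma A.1, (F1) and (F2) give $\|\hat\Sigma-\Sigma\|_{\rm op}+\|w\|\lesssim\sqrt{p/n}$ outside an event of probability $O(e^{-p})$. Outside that event,
$$\|\tilde\beta-\beta-\Sigma^{-1}w\|\lesssim p/n\le n^{-1/2},$$
and the index $\hat\jmath$ of the largest coordinate of $\tilde\beta$ in absolute value lies in $\mathcal D$. Applying Lemma A.1, polarization and Gaussian tails to $e_j^\top\Sigma^{-1}w$, we obtain
$$\mathrm P\{|e_j^\top(\tilde\beta-\beta)|>x/\sqrt n\}\lesssim e^{-c_2x^2}+e^{-p}\qquad(x>0).\tag{C.1}$$

For $s=1$, keep only coordinate $\hat\jmath$, clipped to the bound in (A.1). By (C.1), the expected error is $O(n^{-1/2})$. By (A.6) and Lemma A.3, the plug-in classifier has excess risk $O_{\mathrm P}(1/n)$. Both lower bounds therefore fail for $s=1$.

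For $s=2$, put $t=(\log p)^{1/4}/\sqrt n$ and $J=\{j:|e_j^\top\tilde\beta|>t\}$. By (C.1), $\mathrm E|J|=o(p)$. Hence the following hold with probability tending to one:

- $|J|=o(p)$ and $\hat\jmath\in J\cap\mathcal D$.
- The restriction of $\tilde\beta$ to $J\cap\mathcal D$ has error $O(t)$.
- Its plug-in classifier has excess risk $O(t^2)$, by (A.6) and Lemma A.3.

Now keep $\hat\jmath$ and one index drawn uniformly from $J$. On the event above, the retained set equals $J\cap\mathcal D$ with conditional probability at least $1/|J|$. So for every $\theta$, this rule has excess risk $o(\log p/n)$ with probability of larger order than $1/p$. The probability $1-O(1/p)$ is thus unattainable for $s=2$.

No external randomization is needed. Given the class sizes, the order of the labels is uniform and independent of the statistics above. Its lexicographic rank modulo $|J|$ selects each index with probability at least $1/(2|J|)$.

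#### C.3. Classes That Are Not Separated

Take $K=3$, equal priors and $\mu_2=\mu_3$, which $\mathcal G_3$ allows. Let $p\to\infty$ with $s\varepsilon^2\to0$. Since $D_2=D_3$, the pair $\{2,3\}$ contributes nothing to $\bar R_{\rm opt}(\theta)$.

By Theorem 3.3(i), $\hat\beta_2$ and $\hat\beta_3$ are nonzero with probability tending to one. If they were equal, stationarity of (2.3) in a nonzero row $j$ would force $e_j^\top\hat\mu_2=e_j^\top\hat\mu_3$, which has probability zero. Hence $\hat D_2-\hat D_3$ is nonconstant, and the pair $\{2,3\}$ contributes exactly $1/3$ to $\bar R_\theta(\hat C)$.

Each of the other two pairs contributes at least its optimal value. Thus $\bar R_\theta(\hat C)-\bar R_{\rm opt}(\theta)\ge1/3$ with probability tending to one.

## References

AZIZYAN, M., SINGH, A. and WASSERMAN, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *Advances in Neural Information Processing Systems* **26**.

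BICKEL, P. J., RITOV, Y. and TSYBAKOV, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37** 1705–1732.

BING, X. and WEGKAMP, M. (2022). Optimal discriminant analysis in high-dimensional latent factor models. *arXiv:2210.12862*.

BIRNBAUM, A., JOHNSTONE, I. M., NADLER, B. and PAUL, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *The Annals of Statistics* **41** 1055–1084.

CAI, T. T. and ZHANG, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society: Series B* **81** 675–705.

CHEN, E., HAN, Y. and LI, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. *arXiv:2409.14397*.

DUCHI, J. C. and WAINWRIGHT, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. *arXiv:1311.2669*.

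GAYNANOVA, I. (2018). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *arXiv:1809.04669*.

GIRARD, R. (2009). Fast rate of convergence in high dimensional linear discriminant analysis. *arXiv:0909.2191*.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics* **28** 1302–1338.

LINTON, O. B. and TANG, H. (2022). Estimation of the Kronecker covariance model by quadratic form. *Econometric Theory* **38** 1014–1067.

LOH, P.-L. and WAINWRIGHT, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics* **40** 1637–1664.

LYU, X., SUN, W. W., WANG, Z., LIU, H., YANG, J. and CHENG, G. (2020). Tensor graphical model: non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **42** 2024–2037.

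MCCORMACK, A. and HOFF, P. (2023). Information geometry and asymptotics for Kronecker covariances. *arXiv:2308.02260*.

MIN, K. and MAI, Q. (n.d.). Optimality in high-dimensional tensor discriminant analysis. Manuscript, Florida State University.

OLIVEIRA, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. *arXiv:1312.2903*.

PAN, Y., MAI, Q. and ZHANG, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11** 2241–2259.

VENKATARAMANAN, R. and JOHNSON, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electronic Journal of Statistics* **12** 1126–1149.

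VERSHYNIN, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* 210–268. Cambridge University Press.
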